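# Smoothing without spurious second-order stationary points for nonsmooth and group sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a smooth loss plus nonnegative penalties that are only lower semicontinuous. We prove that every such penalty has a smoothing, independent of the loss, that creates no spurious second-order stationary points. Each approximate second-order stationary point of the smoothing problem lies near a strong local minimizer of the nonsmooth problem with a small linear term added. This gives a second-order counterpart of gradient consistency that needs no convexity, continuity or regularity. The resulting set of accumulation points is the smallest that any smoothing can achieve with inexactly solved subproblems. For definable problems with a generic linear term, it is exactly the set of strong local minimizers. The smoothing has polynomially bounded derivatives for semialgebraic penalties, and an explicit formula for folded concave group penalties. Finally, the small linear term cannot be avoided: every smoothing of the minimax concave penalty in three variables leads, on one of four explicit least squares problems, to a point that is not second-order directional stationary.

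**Keywords** Smoothing method; group sparse optimization; second-order stationary point; second-order subjet; gradient consistency

**MSC(2020)** 90C26 · 90C46 · 49J52

## 1 Introduction

Partition $x\in\mathbb R^n$ into groups $x_i\in\mathbb R^{d_i}$, $i=1,\dots,K$. This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathcal L(x)+\sum_{i=1}^K P_i(x_i),\tag{1.1}$$

where the loss $\mathcal L$ has a locally Lipschitz Hessian and each $P_i:\mathbb R^{d_i}\to[0,\infty]$ is lower semicontinuous and finite somewhere. We call any such $P_i$ a *penalty*.

The choice $P_i(x_i)=\varphi(\|x_i\|)$, with a folded concave $\varphi$ such as SCAD [14] or the minimax concave penalty (MCP) [30], gives group sparse optimization. The model also contains $\ell_0$ and $\ell_p$ penalties and arbitrary closed constraints. With $K=1$, it places no structural restriction on the nonsmooth term.

A smoothing method replaces the penalties by smooth functions and applies a standard solver. The first-order theory rests on gradient consistency, which says that limits of gradients are Clarke subgradients [3,5,13]. For general definable smoothings the conclusion is weaker still [27]. Smooth solvers can deliver second-order stationary points, so one would like to know what the Hessian of a smoothing function says about the nonsmooth problem.

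Chen, Niu and Yuan [6] studied this question for a class of non-Lipschitz problems, and Peng and Chen [25] for folded concave group penalties. The consistency theorem of [25] states that accumulation points of second-order stationary points of a smoothing problem are second-order d(irectional)-stationary. It assumes that $\|\nabla\mathcal L\|<\varphi'(0+)$ on a level set, and that the concavity of $\varphi$ exceeds a global bound on $\|\nabla^2\mathcal L\|$. For MCP and SCAD in their usual parameter ranges, the latter assumption excludes least squares with standardized columns. Jin, Wang and Chen [21] treat second-order d-stationarity for multicomposite problems, and obtain such points in certain cases.

The available results for broader classes need either regularity or a weaker conclusion. The saddle avoidance theorems of Davis, Díaz and Drusvyatskiy [8,9] concern weakly convex functions. Guan and So [17] and Lei et al. [24] use averaging to reach Goldstein second-order stationary points of functions with Lipschitz gradients, and [17] also covers Moreau envelopes of weakly convex functions. That notion uses the convex hull of nearby Hessians. The Lasry–Lions envelope retains second-order information [12], but it is in general not twice differentiable. Smooth approximation of viscosity subsolutions is developed in [18] for convex constraints on the derivatives.

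We show that second-order information can be preserved for every penalty, with no convex hull. The results are organized as follows.

In Section 2, we prove the main result, Theorem 2.2. Every penalty has smoothing functions whose gradient and Hessian are close to a second-order subjet of the penalty, except where the gradient is very large or the Hessian has a very negative eigenvalue. Second-order methods do not stop at such points. The construction subtracts from a mollified Moreau envelope a small convex function obtained from an assignment problem.

In Section 3, we prove polynomial bounds on the derivatives for semialgebraic penalties. For folded concave group penalties we give an explicit smoothing whose bounds do not depend on the group size.

In Section 4, we show that second-order stationary points of the smoothing problem are close to strong local minimizers of slightly tilted versions of (1.1). We determine their accumulation points exactly and bound the number of iterations needed to reach such a point. We also prove that no smoothing of the penalty makes the conclusion of [25] hold for all least squares losses.

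**Notations.** We write $B(x,r)$ for the closed Euclidean ball and $B_R=B(0,R)$. If $g(x)$ is finite, the *second-order subjet* $Jg(x)$ [7,19] consists of the pairs $(p,H)$, with $H$ symmetric, such that

$$g(x+h)\ge g(x)+\langle p,h\rangle+\tfrac12\langle Hh,h\rangle+o(\|h\|^2).$$

A pair stays in $Jg(x)$ when $H$ is replaced by any $H'\preceq H$.

A point $x$ is a *strong local minimizer* if $g(x)$ is finite and $g(x+h)\ge g(x)+\delta\|h\|^2$ for some $\delta>0$ and all small $h$. For twice directionally differentiable $g$, it is *second-order d-stationary* if $g'(x;h)\ge0$ for all $h$, and $g^{(2)}(x;h)\ge0$ whenever $g'(x;h)=0$. Local minimizers have this property. For $g\in C^2$, *second-order stationary* means $\nabla g(x)=0$ and $\nabla^2g(x)\succeq0$. Epi-convergence, set convergence and the limiting subdifferential $\partial$ are as in [26].

## 2 Faithful smoothing functions

### 2.1 Definition and main theorem

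**Definition 2.1** *Let $P$ be a penalty on $\mathbb R^d$ and $\mu\in(0,1)$. A function $Q\in C^\infty(\mathbb R^d)$ is a $\mu$-faithful smoothing of $P$ if the following hold at every $x\in B_{1/\mu}$.*

*(S1) $Q(x)\le P(x)+\mu$. If $Q(x)\le1/\mu$, then $P(y)\le Q(x)+\mu$ for some $y\in B(x,\mu)$.*

*(S2) If $\|\nabla Q(x)\|\le1/\mu$ and $\nabla^2Q(x)\succeq-I/\mu$, then there are $y\in B(x,\mu)$ and $p\in B(\nabla Q(x),\mu)$ such that*

$$|P(y)-Q(x)|\le\mu,\qquad (p,\nabla^2Q(x)-\mu I)\in JP(y).$$

Condition (S1) gives $Q\ge-\mu$ on $B_{1/\mu}$. It also implies that $\mu$-faithful smoothings converge to $P$ as $\mu\downarrow0$, both pointwise and epigraphically. For finite continuous $P$, they are smoothing functions in the sense of [5].

**Theorem 2.2** *Every penalty has a $\mu$-faithful smoothing for every $\mu\in(0,1)$.*

The idea is as follows. Mollification gives correct second-order information wherever the function is nearly quadratic at the scale of the kernel. For a Moreau envelope, this fails only on a set of small volume. We make the Hessian very negative on that set, while hardly changing values or gradients and without increasing the Hessian anywhere.

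### 2.2 Three lemmas

Fix a $C^\infty$ probability density $\rho$ on $\mathbb R^d$ that is radial, radially nonincreasing, and positive exactly on the open unit ball. Put $\rho_r=r^{-d}\rho(\cdot/r)$. For other functions $g$, write $g_r=g*\rho_r$. The constants $c_1,c_2$ below depend only on $d$ and $\rho$.

The first lemma supplies the correction. It is a discrete form of a classical use of the Monge–Ampère equation, as in Krylov [23]. Correctors that absorb errors on small sets are also used in the theory of viscosity solutions [4].

**Lemma 2.3** *There is $c_1>0$ with the following property. For any $z_1,\dots,z_N\in\mathbb R^d$ and $r,\Lambda>0$, there is a convex piecewise affine function $w$ with $w(0)=0$ such that*

$$\operatorname{Lip}(w)\le\sqrt d\,\Lambda\,(2Nr^d)^{1/d},\qquad \Delta w_r\ge c_1\Lambda\ \text{ on }\ \bigcup_{j=1}^NB(z_j,r/4).$$

*Proof* For $N=0$ take $w=0$. Otherwise choose distinct points $a_1,\dots,a_{2N}$ of the lattice $\Lambda r\mathbb Z^d$ in the cube $[0,\Lambda r(2N)^{1/d}]^d$. List each $z_j$ twice by setting $z_{N+j}=z_j$, and let the permutation $\pi$ maximize $\sum_{j=1}^{2N}\langle a_{\pi(j)},z_j\rangle$.

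By duality for the assignment problem, there are numbers $\alpha_j,\beta_k$ with $\alpha_j+\beta_k\ge\langle a_k,z_j\rangle$, and equality holds when $k=\pi(j)$. Define

$$w(x)=\max_k\{\langle a_k,x\rangle-\beta_k\}+\min_k\beta_k .$$

Then $w(0)=0$, the Lipschitz bound holds, and $a_{\pi(j)}\in\partial w(z_j)$. Since each point was listed twice, $\partial w(z_j)$ contains two vectors $a,a'$ with $\|a-a'\|\ge\Lambda r$.

Let $s=r/4$ and $\omega(h)=-\nabla\rho_s(h)$, which is a nonnegative multiple of $h$. Monotonicity of $\partial w$ gives, for almost every $h$,

$$\langle\omega(h),\nabla w(z_j+h)\rangle\ge\max\{\langle\omega(h),a\rangle,\langle\omega(h),a'\rangle\}
=\tfrac12\langle\omega(h),a+a'\rangle+\tfrac12|\langle\omega(h),a-a'\rangle| .$$

We integrate, using $\int\omega=0$ and radial symmetry, and obtain

$$\Delta w_s(z_j)=\int\langle\omega(h),\nabla w(z_j+h)\rangle\,dh\ge\frac{\|a-a'\|}{2s}\int|\partial_1\rho|\ge2\Lambda\int|\partial_1\rho| .$$

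If $x\in B(z_j,r/4)$, then $B(z_j,s)\subset B(x,r/2)$. Hence $\rho_r(x-\cdot)\ge c\,\rho_s(z_j-\cdot)$, where $c=4^{-d}\min_{B_{1/2}}\rho/\rho(0)>0$. The distribution $\Delta w$ is a nonnegative measure, so $\Delta w_r(x)\ge c\,\Delta w_s(z_j)$. □

By a *quadratic* we mean a polynomial of degree at most two.

**Lemma 2.4** *There is $c_2\ge1$ with the following property. Let $u$ be continuous, let $\kappa,r>0$, and suppose $|u-q|\le\kappa r^2$ on $B(x,r)$ for a quadratic $q$. Put $H=\nabla^2u_r(x)$. Then there are $x'\in B(x,r)$ and $p$ such that*

$$(p,H-c_2\kappa I)\in Ju(x'),\qquad\|p-\nabla u_r(x)\|\le r(\|H\|+c_2\kappa).$$

*Proof* Since $\rho$ is even, $q_r-q$ is constant. Differentiating the kernel in $(u-q)*\rho_r$ gives

$$\|\nabla u_r(x)-\nabla q(x)\|\le C\kappa r,\qquad\|H-\nabla^2q\|\le C\kappa,$$

where $C$ depends only on $d$ and $\rho$.

The function $u-q+3\kappa\|\cdot-x\|^2$ is at most $\kappa r^2$ at $x$ and at least $2\kappa r^2$ on the boundary of $B(x,r)$. Its minimum over this ball is therefore attained at an interior point $x'$. With $p=\nabla q(x')-6\kappa(x'-x)$, it follows that $(p,\nabla^2q-6\kappa I)\in Ju(x')$. Both assertions hold with $c_2=2C+6$. □

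For $\lambda>0$, the Moreau envelope of a penalty $P$ is

$$u(x)=\min_y\Big\{P(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.\tag{2.1}$$

The minimum is finite and attained, and $0\le u\le P$. The function $\|\cdot\|^2/(2\lambda)-u$ is convex, being a supremum of affine functions. The next property is standard [7, Lemma A.5].

**Lemma 2.5** *If $(p,H)\in Ju(x)$, then $y=x-\lambda p$ satisfies $(p,H)\in JP(y)$ and $P(y)=u(x)-\lambda\|p\|^2/2$.*

*Proof* Let $y$ attain the minimum in (2.1). Then

$$u(x+h)\le u(x)+\langle x-y,h\rangle/\lambda+\|h\|^2/(2\lambda),$$

which forces $p=(x-y)/\lambda$. Testing the minimum that defines $u(x+h)$ with $y+h$ gives $P(y+h)-P(y)\ge u(x+h)-u(x)$. □

### 2.3 Proof of Theorem 2.2

Set

$$R=1/\mu,\qquad\lambda=\mu^3/32,\qquad\kappa=\mu/c_2,\qquad\Lambda=2d/(c_1\lambda).$$

Let $u$ be given by (2.1), and let $G$ be a Lipschitz constant of $u$ on $B_{R+1}$.

*Step 1: the rough points.* For $r\in(0,1)$, tile $\mathbb R^d$ by cubes of side $r/(2\sqrt d)$ centered at the points of a lattice. Every point of a cube is within $r/4$ of its center. Call a lattice point $z\in B_{R+1}$ *rough* if no quadratic approximates $u$ within $\kappa r^2$ on $B(z,2r)$. Let $z_1,\dots,z_N$ be the rough points, and define

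$$E_r=\{x\in B_{R+2}:\text{ no quadratic approximates }u\text{ within }\kappa r^2\text{ on }B(x,3r)\}.$$

This set is measurable, because the best approximation error is attained and is continuous in $x$. The cube of each rough point lies in $E_r$, so

$$Nr^d\le(2\sqrt d)^d\operatorname{vol}(E_r).\tag{2.2}$$

Alexandrov's theorem says that a finite convex function has a second-order expansion at almost every point [7, Theorem A.2]. The same is then true of $u$. Hence almost every $x$ lies outside $E_r$ for all small $r$, and dominated convergence gives $\operatorname{vol}(E_r)\to0$ as $r\downarrow0$. Fix $r$ such that

$$4d\Lambda\operatorname{vol}(E_r)^{1/d}\le\mu^2/16,\qquad r(G+2/\lambda)\le\mu/8.\tag{2.3}$$

*Step 2: the smoothing function.* Apply Lemma 2.3 to the rough points and put

$$Q=(u-w)*\rho_r .$$

By (2.2) and (2.3), $\operatorname{Lip}(w)\le\mu^2/16$. On $B_R$ we have $|w_r|\le\mu^2(R+1)/16\le\mu/8$ and $|u_r-u|\le Gr\le\mu/8$. Since $w_r$ is convex, on $B_R$ we obtain

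$$|Q-u|\le\mu/4,\qquad\|\nabla Q-\nabla u_r\|\le\mu/16,\qquad\nabla^2Q\preceq\nabla^2u_r\preceq I/\lambda.\tag{2.4}$$

*Step 3: condition (S1).* The first inequality follows from $u\le P$. If $x\in B_R$ and $Q(x)\le1/\mu$, then $u(x)\le2/\mu$. A minimizer $y$ in (2.1) satisfies $P(y)\le u(x)\le Q(x)+\mu$ and $\|y-x\|^2\le2\lambda u(x)\le\mu^2$.

*Step 4: condition (S2).* Let $x\in B_R$ satisfy the hypotheses of (S2), and let $z$ be a lattice point within $r/4$ of $x$. If $z$ were rough, then

$$\Delta Q(x)\le d/\lambda-c_1\Lambda=-d/\lambda<-d/\mu,$$

contrary to $\nabla^2Q(x)\succeq-I/\mu$. So $z$ is not rough. Since $B(x,r)\subset B(z,2r)$, Lemma 2.4 applies at $x$.

Put $H=\nabla^2u_r(x)$. By (2.4), $-I/\mu\preceq\nabla^2Q(x)\preceq H\preceq I/\lambda$, so $\|H\|\le1/\lambda$. Lemma 2.4 yields $x'\in B(x,r)$ and $p$ with $(p,H-\mu I)\in Ju(x')$ and

$$\|p-\nabla Q(x)\|\le r(1/\lambda+\mu)+\mu/16\le\mu .$$

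In particular $\|p\|\le2/\mu$. Let $y=x'-\lambda p$. By Lemma 2.5 and $\nabla^2Q(x)\preceq H$, we have $(p,\nabla^2Q(x)-\mu I)\in JP(y)$. Finally,

$$\|y-x\|\le r+2\lambda/\mu\le\mu,\qquad|P(y)-Q(x)|\le2\lambda/\mu^2+Gr+\mu/4\le\mu .$$

This proves (S2). □

### 2.4 Consistency of gradients and Hessians

We use the following standard fact several times.

**(E)** *If continuous functions $F_k$ epi-converge to $F$, and $\bar x$ is a strict local minimizer of $F$ with finite value, then for large $k$ there are local minimizers $x^k$ of $F_k$ with $x^k\to\bar x$ and $F_k(x^k)\to F(\bar x)$.*

Indeed, let $x^k$ minimize $F_k$ over a closed ball around $\bar x$ on which $\bar x$ is the only minimizer of $F$. Epi-convergence gives $\limsup F_k(x^k)\le F(\bar x)$. Every accumulation point therefore has $F$-value at most $F(\bar x)$, and so equals $\bar x$.

Define $\mathcal G(g)=\{(x,g(x),p,H):(p,H)\in Jg(x)\}$. For $g\in C^2$, this set consists of the tuples $(x,g(x),\nabla g(x),H)$ with $H\preceq\nabla^2g(x)$.

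**Theorem 2.6** *(Second-order consistency) Let $Q_k$ be $\mu_k$-faithful smoothings of a penalty $P$, with $\mu_k\downarrow0$. Then the following two statements hold.*

*(i) The sets $\mathcal G(Q_k)$ converge to $\operatorname{cl}\mathcal G(P)$.*

*(ii) If $P(\bar x)<\infty$, then $\partial P(\bar x)$ is exactly the set of limits of $\nabla Q_k(x^k)$ along sequences with $x^k\to\bar x$, $Q_k(x^k)\to P(\bar x)$, and $\nabla^2Q_k(x^k)\succeq-I/\mu_k$ for large $k$.*

*Proof* (i) Suppose $(x^k,Q_k(x^k),\nabla Q_k(x^k),H_k)\in\mathcal G(Q_k)$ converges along a subsequence. Then (S2) applies for large $k$ in that subsequence. It gives elements $(y^k,P(y^k),p^k,H_k-\mu_kI)$ of $\mathcal G(P)$ with the same limit.

The converse is the classical stability of subjets. Let $(p,H)\in JP(x)$ and $\epsilon>0$. Then $x$ is a strict local minimizer of

$$P-\langle p,\cdot-x\rangle-\tfrac12\langle(H-\epsilon I)(\cdot-x),\cdot-x\rangle .$$

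By (E), there are $x^k\to x$ with $Q_k(x^k)\to P(x)$, $\nabla Q_k(x^k)\to p$ and $\nabla^2Q_k(x^k)\succeq H-\epsilon I$. Inner limits of sets are closed, so letting $\epsilon\downarrow0$ proves (i).

(ii) By (S2), each such limit belongs to $\partial P(\bar x)$. Conversely, any $p\in\partial P(\bar x)$ is a limit of proximal subgradients $p^j$ at points $y^j\to\bar x$ with $P(y^j)\to P(\bar x)$ [26, Corollary 8.47]. Thus $(p^j,-t_jI)\in JP(y^j)$ for some numbers $t_j$. Apply (i) for each $j$, and take a diagonal sequence with $j=j(k)\to\infty$ slowly enough that also $t_j+1\le1/\mu_k$. □

The Hessian restriction in (ii) is needed. For $P(t)=(1-|t|)_+$, every smoothing has critical points tending to $0$, although $0\notin\partial P(0)$.

## 3 Smoothing functions with polynomial bounds

For complexity estimates we need faithful smoothings that satisfy, for some $a>0$,

$$\|\nabla^kQ(x)\|\le\mu^{-a},\qquad x\in B_{1/\mu},\quad k=1,2,3.\tag{3.1}$$

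### 3.1 Semialgebraic penalties

**Theorem 3.1** *Let $P$ be a penalty with semialgebraic epigraph. There are $a,\mu_0>0$ such that, for each $\mu\in(0,\mu_0]$, $P$ has a $\mu$-faithful smoothing satisfying (3.1).*

*Proof* We show that $r$ in (2.3) can be taken to be a power of $\mu$. Write $E_{\mu,r}$ for $E_r$. By the Tarski–Seidenberg theorem, $\{(\mu,r,x):x\in E_{\mu,r}\}$ is described by sign conditions on finitely many polynomials. For fixed $(\mu,r)$, multiply those that do not vanish identically in $x$. The product is a nonzero polynomial, of degree bounded independently of $(\mu,r)$, whose zero set contains the boundary of $E_{\mu,r}$.

Wongkew's theorem [29] bounds the volume of the $s$-neighborhood of such a zero set within $B_{R+2}$ by $Cs(R+2)^{d-1}$ for $s\le1$. Here $C$ depends only on $d$ and the degree. If $E_{\mu,r}$ contains no ball of radius $s=\mu^{6d}$, then each of its points is within $s$ of its boundary. In that case $\operatorname{vol}(E_{\mu,r})=O(\mu^{5d+1})$. Since $\Lambda=O(\mu^{-3})$, the first inequality in (2.3) then holds for small $\mu$.

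Let $r_0(\mu)$ be the supremum of those $t\in(0,1]$ such that, for every $r<t$, the set $E_{\mu,r}$ contains no ball of radius $\mu^{6d}$. This function is semialgebraic. It is positive because $\operatorname{vol}(E_{\mu,r})\to0$ as $r\downarrow0$. Semialgebraic functions of one variable grow at most polynomially [2, Proposition 2.6.1]. Applied to $t\mapsto1/r_0(1/t)$, this gives $r_0(\mu)\ge\mu^{a_1}$ for some $a_1$ and all small $\mu$.

Testing (2.1) with a fixed point of $\operatorname{dom}P$ gives $0\le u=O(\mu^{-5})$ on $B_{R+2}$. Convexity of $\|\cdot\|^2/(2\lambda)-u$ then allows $G=O(\mu^{-5})$. Hence $r=\mu^{\max\{a_1+1,7\}}$ satisfies (2.3) for small $\mu$. Differentiating the kernel gives $\|\nabla^kQ\|=O(r^{-k}\mu^{-5})$ on $B_R$. □

### 3.2 Folded concave group penalties

**Assumption (A1)** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\varphi(0)=0$ and $0<\varphi'(0+)<\infty$. There is a finite set $T\subset(0,\infty)$ such that $\varphi$ is $C^3$ on $(0,\infty)\setminus T$, with bounded second and third derivatives.

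This covers the logarithm, fraction, hard thresholding, capped $\ell_1$, MCP and SCAD penalties considered in [25]. Fix a $C^\infty$ probability density $\sigma$ supported in $[0,1]$. With $r=\mu^5$, define for $t>0$

$$\tilde\varphi(t)=\int_0^1\varphi(t+rs)\sigma(s)\,ds,\qquad\zeta(t)=\sum_{\tau\in T}\Big[t-\tau+\sqrt{(t-\tau)^2+r^2}\Big],$$

and set

$$\psi=\tilde\varphi-\mu^3\zeta,\qquad Q(x)=\psi\big(\sqrt{\|x\|^2+r^2}\big).\tag{3.2}$$

The norm is smoothed as in [25]. The term $\mu^3\zeta$ plays the role of $w$.

**Theorem 3.2** *Under Assumption (A1), there is $\mu_0>0$, depending only on $\varphi$ and $\sigma$, such that for $\mu\in(0,\mu_0]$ and in every dimension, (3.2) is a $\mu$-faithful smoothing of $P=\varphi(\|\cdot\|)$. It satisfies (3.1) with $a=11$.*

*Proof* All $O(\cdot)$ terms below depend only on $\varphi$ and $\sigma$. Let $t=\|x\|\le1/\mu$ and $m=\sqrt{t^2+r^2}\in[t,t+r]$. The function $\tilde\varphi$ is concave, with $0\le\tilde\varphi'(m)\le\varphi'(t+)$. The function $\zeta$ is convex, with $0\le\zeta'\le2|T|$ and $0\le\zeta(m)\le|T|(2m+r)$. Hence $|Q(x)-P(x)|=O(\mu^2)$, and (S1) holds with $y=x$.

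We have $\nabla Q(x)=\psi'(m)x/m$. For $x\ne0$, the Hessian has eigenvalue $\psi'(m)/m$ on $x^\perp$, and eigenvalue

$$e=\psi''(m)\,t^2/m^2+\psi'(m)\,r^2/m^3$$

in the direction $x$. When $t>\mu^2$, we have $t^2/m^2=1-O(\mu^6)$ and $r^2/m^3\le\mu^4$. We verify (S2) in three cases.

*Case 1: $t\le\mu^2$.* Take $y=0$ and $p=\nabla Q(x)$. For small $\mu$ we have $|\psi'(m)|\le\varphi'(0+)$, so $\|p\|<\varphi'(0+)$. Thus $P(h)-\langle p,h\rangle$ is at least a positive multiple of $\|h\|$ near $0$, and $(p,H)\in JP(0)$ for every $H$. Also $|P(0)-Q(x)|=O(\mu^2)$.

*Case 2: $t>\mu^2$ and $|t-\tau|\le2r$ for some $\tau\in T$.* Then $|m-\tau|\le3r$, so $\zeta''(m)\ge1/(32r)$ and $\psi''(m)\le-\mu^{-2}/32$. Hence $e<-1/\mu$ for small $\mu$, and (S2) requires nothing.

*Case 3: $t>\mu^2$ and $|t-\tau|>2r$ for all $\tau\in T$.* Now $\varphi$ is $C^3$ near $[t,t+2r]$. Therefore

$$\psi'(m)=\varphi'(t)+O(\mu^3),\qquad\psi'(m)/m\le\varphi'(t)/t,\qquad e\le\varphi''(t)+O(\mu^4).$$

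It follows that $\|\nabla Q(x)-\nabla P(x)\|\le\mu$ and $\nabla^2Q(x)-\mu I\preceq\nabla^2P(x)$. Take $y=x$ and $p=\nabla P(x)$.

Finally, for $k=1,2,3$, the $k$th derivatives of $\psi$ and of $x\mapsto m$ have norm $O(r^{1-k})$, independently of the dimension. The chain rule gives $\|\nabla^kQ\|=O(\mu^{-10})$. □

## 4 Consistency of second-order stationary points

For $\eta\in(0,1)$, put $\mu=\eta^2$ and let $Q_i$ be a $\mu$-faithful smoothing of $P_i$. Our smoothing problem is

$$\min_{x\in\mathbb R^n}\ f_\eta(x):=\mathcal L(x)+\sum_{i=1}^K\big[Q_i(x_i)-\eta\|x_i\|^2\big].\tag{4.1}$$

Each penalty is smoothed in its own dimension, without reference to $\mathcal L$. By (S1), $f_\eta$ epi-converges to $f$ as $\eta\downarrow0$. We use (4.1) only on bounded sets.

### 4.1 Stationary points and their accumulation points

**Theorem 4.1** *(No spurious second-order stationary points) Let $M\ge1$, $0<\eta\le1/(8MK)$ and $\|x\|\le M$. Suppose that $\|\nabla\mathcal L\|$, $\|\nabla^2\mathcal L\|$ and the Lipschitz constant of $\nabla^2\mathcal L$ are at most $M$ on $B(x,1)$. If*

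$$\|\nabla f_\eta(x)\|\le1,\qquad\nabla^2f_\eta(x)\succeq-\eta I,$$

*then there are $y,v\in\mathbb R^n$ with*

$$\|y-x\|\le\eta,\qquad\|v-\nabla f_\eta(x)\|\le3M\eta,\qquad|f(y)-f_\eta(x)|\le2M^2\eta,$$

*such that $y$ is a strong local minimizer of $f-\langle v,\cdot\rangle$. More precisely,*

$$f(y+h)\ge f(y)+\langle v,h\rangle+\tfrac\eta4\|h\|^2\quad\text{for all small }h.\tag{4.2}$$

*Proof* Let $D$ be the block diagonal matrix with blocks $\nabla^2Q_i(x_i)$. The Hessian hypothesis reads

$$\nabla^2\mathcal L(x)+D\succeq\eta I.\tag{4.3}$$

Hence $\nabla^2Q_i(x_i)\succeq-MI$. Also $\|\nabla Q_i(x_i)\|\le1+M+2\eta M\le3M\le1/\mu$. Thus (S2) applies in every group and gives points $y_i$ and vectors $p_i$. Assemble them into $y$ and $p$, and set $v=\nabla\mathcal L(y)+p$.

Since $K\mu\le\eta/(8M)$, we have $\|y-x\|\le\eta/(8M)$ and

$$\|v-\nabla f_\eta(x)\|\le2M\eta+\eta/4,\qquad|f(y)-f_\eta(x)|\le M^2\eta+\eta/4 .$$

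Adding the subjet inequalities for the $P_i$ to the Taylor expansion of $\mathcal L$ gives

$$(v,\nabla^2\mathcal L(y)+D-\mu I)\in Jf(y).$$

By (4.3), this matrix is at least $(\eta-M\|y-x\|-\mu)I\succeq\frac34\eta I$. This proves (4.2). □

For the smoothing (3.2), the point $y$ is explicit: set to zero every group with $\|x_i\|\le\eta^4$.

Let $\mathcal S(f)$ be the set of limits of sequences $y^j$, where $y^j$ is a strong local minimizer of $f-\langle v^j,\cdot\rangle$ and $v^j\to0$. Fix $\eta_k\downarrow0$. For $C^2$ functions $F_k$, call $\{x^k\}$ a *second-order sequence* if $\nabla F_k(x^k)\to0$ and $\nabla^2F_k(x^k)\succeq-\eta_kI$ for large $k$.

**Theorem 4.2** *(Accumulation points) The following three statements hold.*

*(i) Let $F_k$ be any $C^2$ functions that epi-converge to $f$. Every point of $\mathcal S(f)$ is the limit of a second-order sequence for $F_k$.*

*(ii) The accumulation points of second-order sequences for $f_{\eta_k}$ are exactly the points of $\mathcal S(f)$.*

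*(iii) Suppose $f$ is definable in an o-minimal structure, for instance semialgebraic. There is a closed definable set $Z\subset\mathbb R^n$ of dimension less than $n$ with the following property. For $v\notin Z$, the accumulation points of second-order sequences for $f_{\eta_k}-\langle v,\cdot\rangle$ are exactly the strong local minimizers of $f-\langle v,\cdot\rangle$.*

*Proof* (i) Let $y^j,v^j$ be as in the definition of $\mathcal S(f)$. By (E), the functions $F_k-\langle v^j,\cdot\rangle$ have local minimizers $x^{j,k}\to y^j$ as $k\to\infty$. At these points $\nabla F_k=v^j$ and $\nabla^2F_k\succeq0$. Take $j=j(k)\to\infty$ sufficiently slowly.

(ii) One inclusion is (i). For the other, apply Theorem 4.1 along a convergent subsequence, with a constant $M$ that is valid near its limit.

(iii) We use a dimension count of the kind employed in [11]. Let $\Gamma$ be the definable set of pairs $(v,y)$ such that $y$ is a strong local minimizer of $f-\langle v,\cdot\rangle$. For fixed $v$ there are at most countably many such $y$, because each is the unique minimizer on some ball with rational center and radius. A countable definable set is finite, so $\dim\Gamma\le n$.

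The frontier of a nonempty definable set has smaller dimension than the set itself [10, Chapter 4, Theorem 1.8]. Hence $\dim(\operatorname{cl}\Gamma\setminus\Gamma)<n$. Let $Z$ be the closure of the projection of this frontier onto the $v$ coordinates. For $v\notin Z$,

$$\mathcal S(f-\langle v,\cdot\rangle)=\{y:(v,y)\in\operatorname{cl}\Gamma\}=\{y:(v,y)\in\Gamma\}.$$

Now apply (ii) with the loss $\mathcal L-\langle v,\cdot\rangle$. □

By (i) and (ii), no smoothing has fewer accumulation points of second-order sequences than (4.1), even one designed for the particular loss.

**Remark 4.3** Let $P_i=\varphi(\|\cdot\|)$ under (A1), and let $\hat x\in\mathcal S(f)$. Suppose that $\|[\nabla\mathcal L(\hat x)]_i\|<\varphi'(0+)$ on the zero groups, and that $\|\hat x_i\|\notin T$ on the others. The assumptions in [25] serve to force these two properties. By first-order stationarity, the approximating minimizers $y^j$ eventually have the same zero groups as $\hat x$. On the corresponding subspace $f$ is $C^2$ near $\hat x$, so the first- and second-order conditions pass to the limit. Every direction outside this subspace has a positive directional derivative. Hence $\hat x$ is second-order d-stationary.

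The next example shows that ordinary mollification does not have property (iii).

**Example 4.1** On $\mathbb R^2$, let $g(x)=\min\{\|x\|_1,\,2x_1+b|x_2|\}$ with $b>0$. Near the origin, $g$ differs by a constant from the semialgebraic penalty $(1+g)_+$. For $\|v\|\le1/3$, the function $g-\langle v,\cdot\rangle$ decreases linearly from the origin in the direction $(-1,0)$.

As $b\to\infty$, $g*\rho$ converges to $\|\cdot\|_1*\rho$ uniformly on $B_3$. The limit is at most $\sqrt2$ at the origin and at least $3$ on the boundary of $B_3$. So for a fixed large $b$ and every $\|v\|\le1/3$, the function $g*\rho-\langle v,\cdot\rangle$ has a local minimizer $x_v\in B_3$. By homogeneity, $rx_v$ is a local minimizer of $g_r-\langle v,\cdot\rangle$. For a whole ball of tilts, these points converge as $r\downarrow0$ to a point that is not even first-order d-stationary.

### 4.2 Iteration complexity

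Theorem 4.1 can be combined with any smooth second-order method. We record the bound for an elementary one.

**Assumption (A2)** There are $x^0$, $R\ge\|x^0\|$ and $M\ge R+3$ such that $|f(x^0)|\le M$, and $f(x)>f(x^0)+1$ whenever $R\le\|x\|\le R+3$. On $B_{R+3}$, the quantities $|\mathcal L|$, $\|\nabla\mathcal L\|$, $\|\nabla^2\mathcal L\|$ and the Lipschitz constant of $\nabla^2\mathcal L$ are at most $M$.

Such $R$ and $M$ exist whenever $f(x^0)$ is finite and $f$ has bounded level sets.

Given $\epsilon\in(0,1]$, put $\eta=\epsilon/(8M^2K)$. Suppose each $Q_i$ satisfies (3.1), and let $\Theta=M+2+\eta^{-2a}$. Starting from $x^0$, repeat the following step.

- If $\|\nabla f_\eta(x)\|>\eta$, move a distance $\eta/\Theta$ along the negative gradient.
- Otherwise, if $\nabla^2f_\eta(x)$ has an eigenvalue below $-\eta$, move a distance $\eta/\Theta$ along a corresponding eigenvector, signed to have nonpositive inner product with the gradient.
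- Otherwise, stop.

**Corollary 4.4** *Under Assumption (A2), the method stops after at most $9M\Theta^2\eta^{-3}$ moves. Its output is within $\epsilon$ of a strong local minimizer $y$ of $f-\langle v,\cdot\rangle$, where $\|v\|\le\epsilon$ and $f(y)\le f(x^0)+\epsilon$.*

*Proof* On $B_{R+2}$, the Hessian of $f_\eta$ has norm and Lipschitz constant at most $\Theta$. By Taylor's theorem, a move from a point of $B_{R+1}$ decreases $f_\eta$ by at least

$$\min\Big\{\frac{\eta^2}{2\Theta},\frac{\eta^3}{3\Theta^2}\Big\}=\frac{\eta^3}{3\Theta^2}.$$

We check that the iterates stay in $B_{R+1}$. By (S1), $f_\eta(x^0)\le f(x^0)+K\mu$. Let $x\in B_{R+2}$ satisfy $f_\eta(x)\le f(x^0)+K\mu$. Since every $Q_j(x_j)\ge-\mu$, we have

$$Q_i(x_i)\le2M+2K\mu+\eta M^2\le3M\le1/\mu.$$

Hence (S1) gives $y\in B(x,K\mu)$ with

$$f(y)\le f(x^0)+(M+2)K\mu+\eta M^2\le f(x^0)+1 .$$

By (A2), $\|y\|<R$, so $x\in B_{R+1}$. Each move has length at most one, and the claim follows by induction.

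The total decrease of $f_\eta$ is at most $2M+2K\mu+\eta M^2\le3M$, which bounds the number of moves. At the output, Theorem 4.1 gives $\|v\|\le\eta+3M\eta\le\epsilon$ and $f(y)\le f(x^0)+K\mu+2M^2\eta\le f(x^0)+\epsilon$. □

Suppose the penalties come from a fixed finite list of semialgebraic functions and functions $\varphi(\|\cdot\|)$ satisfying (A1), the latter in any dimension. By Section 3, the number of gradient and Hessian evaluations is then polynomial in $K$, $M$ and $1/\epsilon$. For comparison, without a perturbation it is NP-hard to get close to a local minimizer of a quadratic program [1].

### 4.3 Failure of unconditional second-order d-stationarity

Theorem 4.2(i) uses inexact stationary points. One might hope that exact solution of a better smoothing problem would always lead to second-order d-stationary points. Gould and Toint [16] refuted the analogous hope for the logarithmic barrier. We now refute it for all smoothings of the penalty, separable or not.

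Let $\varphi$ satisfy (A1), and write $\varphi(t)=\gamma t-\beta t^2+O(t^3)$ as $t\downarrow0$. On $\mathbb R^3$, put

$$P(x)=\sum_{i=1}^3\varphi(|x_i|),\qquad s=x_1+x_2+x_3,\qquad\ell_j=5s-12x_j\ \ (j=1,2,3),\qquad\ell_4=-7s .$$

For $\theta>0$, define four quadratic losses

$$\mathcal L_j(x)=\beta\|x\|^2-\gamma s+\theta(36s^2-\ell_j^2),\qquad j=1,\dots,4.$$

We have $36s^2-\ell_j^2\ge-99\|x\|^2$. For the MCP, hard thresholding, logarithm and fraction penalties, $\beta>0$. Taking $\theta=\beta/100$ then makes each $\mathcal L_j$ strongly convex, and hence a least squares loss up to a constant.

**Theorem 4.5** *The origin is not a second-order d-stationary point of any $\mathcal L_j+P$. However, for every sequence of $C^2$ functions $\tilde P_k$ epi-converging to $P$, there is an index $j$ such that, along a subsequence, $\mathcal L_j+\tilde P_k$ has second-order stationary points converging to the origin.*

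*Proof* Take $i=j$ if $j\le3$, and $i=1$ if $j=4$. The coordinate vector $e_i$ satisfies $\ell_j(e_i)=-7$, so

$$(\mathcal L_j+P)(te_i)=-13\theta t^2+O(t^3)\qquad(t\downarrow0).$$

The first directional derivative along $e_i$ is zero and the second is negative. This proves the first assertion.

Let $\nu=\max_j\ell_j$. Since $7(\ell_1+\ell_2+\ell_3)+3\ell_4=0$ and the four forms vanish together only at the origin, $\nu(x)>0$ for $x\ne0$. Consider

$$F=P+\beta\|x\|^2-\gamma s+\theta(36s^2-\nu^2)
=2\gamma\sum_i(-x_i)_++\theta(36s^2-\nu^2)+O(\|x\|^3).$$

On the nonnegative orthant, $0\le\nu\le5s$, so $36s^2-\nu^2\ge11\|x\|^2$. By continuity and homogeneity, there is $c>0$ such that $36s^2-\nu^2\ge10\|x\|^2$ whenever $\sum_i(-x_i)_+\le c\|x\|$. At all other points, $F(x)\ge2\gamma c\|x\|-O(\|x\|^2)$. Thus the origin is a strict local minimizer of $F$.

Define the $C^2$ functions $W_k=\tilde P_k+\beta\|x\|^2-\gamma s+36\theta s^2$, so that $\mathcal L_j+\tilde P_k=W_k-\theta\ell_j^2$. The functions $W_k-\theta\nu^2$ epi-converge to $F$. By (E), they have local minimizers $x^k\to0$. There are two cases.

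*Case 1: $x^k\ne0$.* Choose $j$ with $\ell_j(x^k)=\nu(x^k)>0$. Near $x^k$ we have $0<\ell_j\le\nu$. Hence $W_k-\theta\ell_j^2\ge W_k-\theta\nu^2$ there, with equality at $x^k$. So $x^k$ is a local minimizer of $\mathcal L_j+\tilde P_k$.

*Case 2: $x^k=0$.* Then $W_k(h)-W_k(0)\ge\theta\nu(h)^2$ for small $h$. Hence $\nabla W_k(0)=0$ and, for all $h$ and $j$,

$$\tfrac12\langle\nabla^2W_k(0)h,h\rangle\ge\theta\max\{\nu(h)^2,\nu(-h)^2\}\ge\theta\ell_j(h)^2 .$$

So $x^k$ is a second-order stationary point of every $\mathcal L_j+\tilde P_k$.

One of the four indices therefore occurs for infinitely many $k$. □

## 5 Concluding remarks

Every lower semicontinuous penalty can be smoothed, once for all losses, so that second-order stationary points of the smoothing problem are close to strong local minimizers of the original problem under a vanishing tilt. For definable problems with a generic linear term, their accumulation points are exactly the strong local minimizers. Theorems 4.2 and 4.5 show that the set of accumulation points cannot be reduced, and that no choice of smoothing for the penalty makes second-order d-stationarity unconditional.

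The quantitative results have limits. The general construction uses a grid whose size is exponential in the group dimension, a cost that the explicit formula (3.2) avoids. The oracle lower bounds of Kornowski and Shamir [22] indicate that some such cost is to be expected for unstructured functions. Corollary 4.4 counts evaluations of the smoothing function, and its exponents are not optimized; faster smooth methods, such as that of [20], are natural replacements for the elementary iteration. We also give no lower bound on the radius of the neighborhood in (4.2).
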